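# The k-Traveling Repairmen Problem: A Matching Formula and the Choice of Depots

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $k$ repairmen of equal speed and unlimited capacity who must visit $n$ customers in a metric space with minimum total latency. We show that, up to an absolute constant factor, this is a bipartite matching problem. Each repairman has slots $1,\dots,n$. Putting customer $v$ in slot $q$ costs the distance from $v$ to that repairman's depot, plus a term that does not depend on the number or positions of the repairmen. For every fleet, the optimal latency lies between $1/13$ and $94$ times the cost of the cheapest matching.

We then give a polynomial-time constant-factor approximation for the problem in which the $k$ starting points are chosen together with the routes. We know of no earlier guarantee for this problem in general metrics when $k$ is part of the input. The algorithm allows a matroid constraint on the starting points. It extends to the $L_p$ norm of the latencies, for integer or infinite $p$, with a factor independent of $p$. For total latency, we also compute one ordering of the candidate sites whose first $k$ entries are a constant-factor approximation for every $k$. Our constants are large, and we do not improve the known ratios for prescribed depots.

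Categories and Subject Descriptors: F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Minimum latency, location-routing, bipartite matching, $k$-median

## 1. *Introduction*

A company has $k$ repairmen and $n$ customers, and wants the customers to wait as little as possible on average. Fakcharoenphol, Harrelson, and Rao [2007] gave the first constant-factor approximation for this problem, with all repairmen leaving from one given depot. Before it plans any routes, however, the company must decide how many repairmen to hire and where to station them. For that it needs to know how the optimal latency depends on the fleet.

Existing algorithms say little about this dependence. They solve a covering problem at each time scale, and the value of one repairman's tree depends on what the others have covered. We show that, up to a constant factor, this interaction is only a competition for positions in a queue. The cost of each position can be tabulated from the customers alone, and one table serves every fleet.

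We then turn to stationing the repairmen. This problem has the rigid budget of $k$-median, since one repairman too few can raise the cost by an unbounded factor. It also has congestion, since a busy region needs many repairmen even when one of them is close to all its customers. We give a constant-factor approximation that uses no extra repairmen.

## 2. *Related Work*

2.1. PRESCRIBED DEPOTS. Blum et al. [1994] gave the first constant factor for one repairman. Goemans and Kleinberg [1998] and Chaudhuri et al. [2003] brought it to about $3.59$. After Fakcharoenphol et al. [2007] treated $k$ repairmen, Chekuri and Kumar [2004] allowed several depots. Post and Swamy [2015] obtained ratios of $7.183$ for one depot and $8.497$ for several. Chakrabarty and Swamy [2016] introduced linear programs for latency and treated $L_p$ norms. Their model also opens facilities, but its routes all leave from a given root.

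2.2. SCHEDULING AND VEHICLE ROUTING. Our formula has two classical models. Horn [1973] and Bruno et al. [1974] minimized total completion time on unrelated machines by matching jobs to positions. Haimovich and Rinnooy Kan [1985] showed that the cost of capacitated routing is, up to a constant, a radial term plus a tour term. Fakcharoenphol et al. observed that the tour cutting behind the latter result can lose a factor $\Omega(k)$ for latency. Theorem 3.1 shows that a radial-plus-local formula nevertheless exists, even with many depots.

2.3. CHOOSING THE DEPOTS. Averbakh and Berman [1994] studied the location of deliverymen on a path. Moshref-Javadi and Lee [2016] gave heuristics for a capacitated *latency location-routing problem*. Constant factors are known when the objective is total length [Gørtz and Nagarajan 2011] or the longest route [Even et al. 2004; Arkin et al. 2006]. They are also known without routing, for $k$-median [Charikar et al. 2002], matroid median [Krishnaswamy et al. 2011], and $k$-median for all $k$ at once [Mettu and Plaxton 2003]. We credit the individual techniques that we borrow where they are used.

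## 3. *Definitions and Summary of Results*

We are given a symmetric metric $d$ on a set $V$ of $n\ge1$ *customers* and a set $S$ of *sites*. Distinct points may be at distance zero. A *fleet* is a nonempty set $F=\{r_1,\dots,r_k\}\subseteq S$, and $r_i$ is the *depot* of repairman $i$. Several repairmen at one place are modeled by copies of a site.

Each repairman follows a path from his depot at unit speed, and the paths must together visit $V$. The *latency* $\ell_v$ is the time at which $v$ is first visited. Let $M(F)$ be the minimum of $\sum_v\ell_v$.

The *pace* of a path $P=(v_1,\dots,v_q)$ of distinct customers is the largest average edge length of any of its prefixes:
$$\operatorname{pace}(P)=\max_{1\le j<q}\ \frac1j\sum_{h=1}^{j}d(v_h,v_{h+1}).$$
The pace is $0$ if $q=1$. Let $\pi_q(v)$ be the least pace of a path of $q$ customers that starts at $v$. This number does not involve the sites.

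A *slot* is a pair $(i,q)$ with $1\le i\le k$ and $1\le q\le n$. Define
$$A(F)=\min\ \sum_{v\in V}\Big(d(v,r_{i(v)})+q(v)\,\pi_{q(v)}(v)\Big),$$
where the minimum is over all assignments of distinct slots $(i(v),q(v))$ to the customers.

THEOREM 3.1. *For every metric, every customer set, and every fleet $F$,*
$$\tfrac1{13}A(F)\le M(F)\le 94\,A(F).$$

The theorem is constructive. The table $\pi$ can be approximated in polynomial time before the fleet is known (Lemma 4.1), and any matching can be turned into routes (Lemma 6.2). It also shows that $M$ is within a constant factor of a function with diminishing returns, because the optimal cost of an assignment problem is supermodular in the available slots [Shapley 1962].

In the *placement problem* we are given a matroid on $S$, of positive rank, by an independence oracle. We must choose an independent fleet and its routes. The basic case is the constraint $|F|\le k$.

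THEOREM 3.2. *The placement problem has deterministic polynomial-time approximation algorithms with the following factors.*

(a) *For total latency, $7\cdot10^4$. The same factor holds for the objective $\sum_{r\in F}f_r+\sum_\omega w_\omega M_\omega(F)$. Here $f_r\ge0$ are opening costs, $\omega$ ranges over an explicit list of customer sets with weights $w_\omega\geq0$, and $M_\omega(F)$ is the optimal latency of $F$ on set $\omega$.*

(b) *For the $L_p$ norm of the latencies of one customer set, where $p$ is a positive integer or $\infty$, $1.4\cdot10^5$.*

Part (a) contains the multi-depot repairmen problem, by making every set independent. It contains matroid median, by listing one customer per set. It has the following two consequences.

COROLLARY 3.3. *Suppose a site may hold any number of repairmen, and we may station at most $k$ repairmen on at most $k'$ sites. Total latency can be approximated within a constant factor in polynomial time.*

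THEOREM 3.4. *In polynomial time one can order $S$ so that, for every $k\le|S|$, the first $k$ sites form a fleet whose total latency is within a constant factor of that of the best fleet of size $k$.*

Equal speeds are essential. With unequal speeds, placement has no constant-factor approximation unless P = NP (Proposition 9.2).

The proofs rest on four observations.

(1) Most customers on a short path have a good pace. This turns routes into a matching (Section 5).

(2) A path of good pace can be cut at its first already covered customer, and what remains is still cheap per new customer. Pace is therefore a guarantee that the other repairmen cannot spoil (Section 6).

(3) A repairman need not travel the edges he pays for. If each pays for a bounded length near his depot, the edges can be redistributed into short trees (Section 4.2).

(4) To round a fractional fleet, it is enough to keep half the repairmen of each neighborhood at each distance scale. Overloads at different scales add up geometrically (Section 7).

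The maximum over prefixes cannot be dropped. Put $m$ customers and two repairmen at the center of a star, and $m$ more customers on separate unit legs. Then $M(F)=\Omega(m^2)$. If $q\pi_q(v)$ were replaced by the length of the shortest tree on $q$ customers containing $v$, the matching would cost at most $2m$.

## 4. *Technical Issues*

We freely replace a tree by an Euler tour of twice its length, and shortcut repeated visits. We assume that some distance is positive, since otherwise all latencies are zero. "Compute" always means in deterministic polynomial time.

4.1. REDUCING PACE TO $i$-MST. We use the 2-approximation of Garg [2005] for the shortest tree that contains a given root and at least $i$ vertices.

LEMMA 4.1. *For all $v$ and $q\le n$, we can compute a path $P_{v,q}$ of $q$ customers, starting at $v$, of pace at most $16\pi_q(v)$.*

PROOF. Assume $q\ge2$ and write $\pi=\pi_q(v)$. For each $j<q$, some tree of length at most $j\pi$ contains $v$ and $j$ other customers. So for $h=0,\dots,\lceil\log_2(q-1)\rceil$ we can compute a tree of length at most $2^{h+1}\pi$ that contains $v$ and at least $\min(2^h,q-1)$ others. Concatenate the Euler tours and keep the first $q$ distinct customers.

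For $1\le j<q$, the $(j+1)$st of these is reached by the end of tour $h=\lceil\log_2j\rceil$. The length traveled by then is at most $2^{h+3}\pi\le16j\pi$. □

4.2. FROM A FOREST TO $k$ TREES. The next lemma is a form of the splitting and matching argument of Even et al. [2004].

LEMMA 4.2. *Let $H$ be a forest on the depots and some customers, with exactly one depot in each component and no edge longer than $L$. Suppose the length of each edge is paid for by the repairmen, possibly in shares, so that*

(a) *each repairman pays at most $L$ in total, and*

(b) *a repairman who pays a positive amount for an edge has his depot within $\rho$ of one of its ends.*

*Then we can compute $k$ trees of length at most $3L+\rho$ each, the $i$th containing $r_i$, that together contain all customers of $H$.*

PROOF. If $L=0$, use the components. Otherwise root each component at its depot. While a component has length at least $L$, take a lowest node $u$ whose subtree has length at least $L$. A *branch* of $u$ is a child's subtree together with its edge to $u$. Each branch has length less than $2L$. If some branch has length at least $L$, cut it off. Otherwise cut off a minimal set of branches of total length at least $L$. In both cases the *piece* cut off is connected through $u$ and has length in $[L,2L)$. The node $u$ also stays in the component.

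Any $m$ pieces have total length at least $mL$, so at least $m$ repairmen pay for them. By Hall's theorem, the pieces can be matched to distinct repairmen who pay for them. Give each repairman what is left of his own component and, if he is matched, his piece and an edge of length at most $\rho$ joining it to his depot. The result is connected and has length at most $L+2L+\rho$. □

4.3. FROM TREES TO ROUTES. The following lemma is due to Goemans and Kleinberg [1998]. We include the random scaling proof of Fakcharoenphol et al. [2007].

LEMMA 4.3. *Suppose each customer has a number $a(v)\ge0$. Suppose that for every $\tau\ge0$ we can compute $k$ trees of length at most $B\tau$ each, the $i$th containing $r_i$, that together contain all $v$ with $a(v)\le\tau$. Then we can compute routes of total latency at most $3.6\,B\sum_va(v)$.*

PROOF. Customers with $a(v)=0$ are visited first at no cost. Let $N(\tau)=|\{v:a(v)>\tau\}|$, and take thresholds $0=\tau_0<\tau_1<\dots<\tau_m$ with $N(\tau_m)=0$. Assign each $v$ with $\tau_{j-1}<a(v)\le\tau_j$ to a tree for $\tau_j$ that contains it. Each repairman runs his Euler tours in order of $j$, each in the direction that is better for its assigned customers. The total latency is at most what we get by charging such a $v$ the amount $B(\tau_j+2\sum_{l<j}\tau_l)$. These charges sum to
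$$B\sum_{j\ge1}\tau_j\big(N(\tau_{j-1})+N(\tau_j)\big).$$
The best thresholds lie among the values $a(v)$, and a shortest path computation finds them.

To bound the minimum, let $\tau_j=a_{\min}b^{\,j-1+U}$ for $j\ge1$, where $a_{\min}$ is the least positive $a(v)$, $b=3.59$, and $U$ is uniform in $[0,1)$. The charge of $v$ is at most $B\tau_j\frac{b+1}{b-1}$, where $\tau_j$ is the first threshold that is at least $a(v)$. The ratio $\tau_j/a(v)$ is distributed as $b^U$, which has mean $\frac{b-1}{\ln b}$. Finally, $\frac{b+1}{\ln b}<3.6$. □

## 5. *From Routes to a Matching*

We start with a discrete form of the Hardy–Littlewood maximal inequality (see Riesz [1932]).

LEMMA 5.1. *Let $e_1,\dots,e_h\ge0$ have sum $\Lambda$, extend the sequence periodically, and let $\lambda>0$. Call position $a$ slow if $e_a+\dots+e_{a+j-1}>j\lambda$ for some $1\le j\le h$. At most $\Lambda/\lambda$ of the positions $1,\dots,h$ are slow.*

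PROOF. Suppose $s$ of them are slow. Scan positions $1,\dots,Nh$ in order. On meeting an uncovered slow position, cover it with an interval that witnesses its slowness. These intervals are disjoint, lie in $\{1,\dots,(N+1)h\}$, and cover at least $Ns$ positions. Hence $Ns\lambda\le(N+1)\Lambda$. Let $N\to\infty$. □

LEMMA 5.2. *Let a route visit $u_1,\dots,u_m$ at times $\ell_1\le\dots\le\ell_m$. There is a bijection $q$ from these customers to $\{1,\dots,m\}$ with*
$$\sum_u q(u)\,\pi_{q(u)}(u)\le12\sum_{h=1}^m\ell_h .$$

PROOF. For $1\le q\le m$ put $h(q)=\max\{q,\ m-\lfloor(q-1)/2\rfloor\}$. Call $u$ *good for $q$* if $q\pi_q(u)\le4\ell_{h(q)}$. We claim that at most $q-1$ customers of the route are not good for $q$.

This is clear for $q=1$. For $q\ge2$ write $h=h(q)$, and close $u_1,\dots,u_h$ into a cycle. Its length is at most $2\ell_h$. If $\ell_h=0$, every customer on the cycle is good. Otherwise apply Lemma 5.1 to its edge lengths with $\lambda=4\ell_h/q$. At most $\lfloor q/2\rfloor$ positions are slow. From any other position, following the cycle gives a path of $q\le h$ distinct customers with pace at most $\lambda$, so the customer there is good. At most $\lfloor(q-1)/2\rfloor$ customers of the route are off the cycle. The two counts add up to $q-1$, proving the claim.

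Now hand out the numbers $m,m-1,\dots,1$ in that order. When the turn of $q$ comes, $q$ customers remain, so one of them is good for $q$ and receives it. The total cost is at most $4\sum_q\ell_{h(q)}$. Each value $h$ equals $h(q)$ for at most three $q$, namely $q=h$ and the two solutions of $\lfloor(q-1)/2\rfloor=m-h$. □

Apply the lemma to each route of an optimal solution, and note that $d(v,r_i)\le\ell_v$ when repairman $i$ serves $v$. We obtain a matching with
$$\sum_vd(v,r_{i(v)})\le M(F),\qquad\sum_vq(v)\pi_{q(v)}(v)\le12M(F).\tag{1}$$
This proves the first inequality of Theorem 3.1.

## 6. *From a Matching to Routes*

The customers matched to one repairman may be far apart, so he cannot simply visit them. Instead he pays for connecting them to a shared forest, which is divided up afterwards.

We prove slightly more than Theorem 3.1 needs. A *plan* gives each customer $v$ a repairman $i(v)$, a path $P_v$ of $q(v)$ distinct customers starting at $v$, and a *budget*
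$$c(v)\ge d(v,r_{i(v)})+q(v)\operatorname{pace}(P_v).$$
The *rate* of $v$ is $\lambda(v)=c(v)/q(v)$. For $K\ge1$, the plan has *congestion $K$* if for all $i$, $\tau\ge0$, and $\lambda>0$,
$$\big|\{v:\ i(v)=i,\ c(v)\le\tau,\ \lambda(v)\ge\lambda\}\big|\le K\tau/\lambda.\tag{2}$$
The customers counted in (2) have $q(v)\le\tau/\lambda$. So a plan that uses distinct slots has congestion $1$.

The following algorithm runs on an imaginary clock. Simultaneous steps are taken one at a time, in any order.

**Algorithm 1**

> Start with the depots as isolated nodes and all customers unclaimed.
>
> Whenever, at a time $\tau\geq0$, repairman $i$ is free and some unclaimed $v$ has $i(v)=i$ and $c(v)\le\tau$, take the following step.
>
> 1. Among these customers, choose $v$ of least rate.
> 2. Claim the longest prefix of $P_v$ that consists of unclaimed customers. Let $j\ge1$ be the number of customers in it.
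> 3. If $j<q(v)$, add the first $j$ edges of $P_v$ to the forest. If $j=q(v)$, add all of $P_v$ and the edge $(r_i,v)$. Repairman $i$ pays for the added edges.
> 4. Repairman $i$ is busy for the next $j\lambda(v)/(3K)$ units of time.

There are at most $n$ steps, and every customer is eventually claimed. Each step attaches a new path to exactly one old node. So the graph remains a forest with one depot in each component.

The edges added in a step have total length at most $j\lambda(v)$. If $j<q(v)$, this follows from the definition of pace. If $j=q(v)$, it holds because $j\lambda(v)=c(v)$. Also,
$$j\lambda(v)\le c(v)\le\tau.\tag{3}$$

Let $a(u)$ be the time at which $u$ is claimed. As in Fakcharoenphol et al. [2007, Lemma 6.3], we bound the cost in terms of a fraction of itself.

LEMMA 6.1. $\sum_ua(u)\le2\sum_uc(u)$.

PROOF. If $a(u)>c(u)$, repairman $i(u)$ is busy throughout $[c(u),a(u))$. At most one of his busy periods meeting this interval began before $c(u)$, and by (3) it lasts at most $c(u)/3$. Say that his steps taken at times in $[c(u),a(u))$ *delay* $u$. Then every $u$ satisfies
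$$a(u)\le\tfrac43c(u)+(\text{total duration of the steps that delay }u).$$

Consider a step of positive duration, taken by $i$ at time $\tau$, that chooses $v$ and claims $j$ customers. Every $u$ that it delays was eligible to be chosen. Hence $i(u)=i$, $c(u)\le\tau$, and $\lambda(u)\ge\lambda(v)$. By (2), the step causes a total delay of at most
$$\frac{K\tau}{\lambda(v)}\cdot\frac{j\lambda(v)}{3K}=\frac{j\tau}{3}.$$
The sum of $j\tau$ over all steps is $\sum_ua(u)$. Therefore $\sum_ua(u)\le\frac43\sum_uc(u)+\frac13\sum_ua(u)$. □

LEMMA 6.2. *From a plan of congestion $K$ we can compute routes of total latency at most $94K\sum_vc(v)$.*

PROOF. Let $H_\tau$ be the forest built by the steps taken up to and including time $\tau$. It contains every $u$ with $a(u)\le\tau$.

The busy periods of one repairman for these steps are disjoint, and by (3) they end by time $\tau+\tau/(3K)$. He therefore pays at most $L=(3K+1)\tau$. No edge is longer than $\tau$. When $i$ chooses $v$, all of $P_v$ lies within distance $c(v)\le\tau$ of $r_i$. So Lemma 4.2 applies with $\rho=\tau$, and gives trees of length at most $(9K+4)\tau\le13K\tau$.

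By Lemmas 4.3 and 6.1, the total latency is at most $3.6\cdot13K\cdot2\sum_vc(v)\le 94K\sum_v c(v)$. □

An optimal matching, with paths of optimal pace, is a plan of congestion $1$ and total budget $A(F)$. This completes the proof of Theorem 3.1.

## 7. *The Constant-Factor Approximation for Placement*

The matching formula gives a small linear program for placement. In this section we round it. The next section applies the same rounding to a larger program, which does not use the formula, to obtain the factors stated in Theorem 3.2.

Let $t_0=0$, let $t_1$ be the least positive distance, and let $t_{j+1}=34t_j$ for $j\ge1$. Stop at the first $t_J$ that is at least $n+1$ times the largest distance. Let $B_j(v)$ be the set of sites within distance $t_j$ of $v$. For a vector $y\geq0$ on $S$, the *mass* of $G\subseteq S$ is $y(G)=\sum_{r\in G}y_r$.

7.1. ROUNDING A FRACTIONAL FLEET. Grouping balls of mass $1/2$ and rounding along a laminar family are ideas from the median literature [Charikar et al. 2002; Krishnaswamy et al. 2011; Charikar and Li 2012]. There it suffices to open one site near each customer. Here we must also preserve the number of nearby sites, at every scale at once.

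LEMMA 7.1. *Given $y\ge0$, we can compute partitions $\mathcal P_0,\dots,\mathcal P_J$ of $S$, each refining the next, such that the parts of $\mathcal P_j$ have diameter at most $34t_j$. Moreover, whenever a customer $v$ has $y(B_j(v))\ge\frac12$, either*

(a) *$B_j(v)$ lies in a single part of $\mathcal P_j$, or*

(b) *every part of $\mathcal P_j$ that meets $B_j(v)$ has mass at least $1$.*

PROOF. Let $\mathcal P_0$ consist of the classes of sites at mutual distance zero. It satisfies (a).

For $j\ge1$ write $t=t_j$. Call the parts of $\mathcal P_{j-1}$ *old*; their diameter is at most $t$. Call $v$ *heavy* if $y(B_j(v))\ge\frac12$. Choose a maximal set of heavy customers at pairwise distances greater than $3t$, and call them *leaders*.

An old part meets the ball of at most one leader. If it meets one, give it to that leader. Otherwise, if it meets the ball of some heavy $v$, give it to a leader within $3t$ of $v$. All other old parts stay as they are. The union of the parts given to a leader is a *cell*. A cell contains its leader's ball, so it has mass at least $\frac12$. It lies within $5t$ of its leader, so it has diameter at most $10t$.

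Join two cells if the ball of some heavy customer meets both. A minimal edge cover of the nonisolated cells splits them into stars of at least two cells each. Merge each star into one part, and let each isolated cell be a part. A star has mass at least $1$ and diameter at most $3\cdot10t+2\cdot2t=34t$.

The ball of a heavy customer is covered by cells. If it meets only one, (a) holds. Otherwise all the cells that it meets belong to stars, and (b) holds. □

A *fractional placement* consists of a vector $y$ in the independence polytope of the matroid and numbers $x^j_{vr}$, for $0\le j\le J$. Writing $X_j(v)=\sum_rx^j_{vr}$, we require
$$0\le x^j_{vr}\le y_r,\qquad x^j_{vr}=0\ \text{ if }r\notin B_j(v),\qquad X_j(v)\le1,\qquad X_J(v)=1.\tag{4}$$

LEMMA 7.2. *From a fractional placement we can compute a distribution on at most $|S|+1$ independent sets $F$, with $\Pr[r\in F]=y_r$. Each $F$ comes with a level $j(v)$ for every customer and with numbers $\phi_j(r,i)\ge0$, for $r\in S$ and $i\in F$, such that:*

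(i) *$\Pr[j(v)>j]\le2(1-X_j(v))$ for all $j$, and always $X_{j(v)}(v)\ge\frac12$;*

(ii) *$\phi_j(r,i)>0$ only if $d(r,i)\le34t_j$, and $\sum_ry_r\phi_j(r,i)\le2$;*

(iii) *$\sum_i\phi_j(r,i)=1$ whenever $x^j_{vr}>0$ for some $v$ with $j(v)=j$.*

PROOF. The parts in Lemma 7.1 form a laminar family. Consider the vectors $z$ of the matroid polytope with $\lfloor y(G)\rfloor\le z(G)\le\lceil y(G)\rceil$ for every part $G$. They form an integral polytope. Indeed, at a vertex the tight rank constraints are spanned by those of a chain, and the incidence matrix of a union of two laminar families is totally unimodular [Schrijver 2003, Chapter 41]. The polytope contains $y$ and has a polynomial-time separation oracle. So we can write $y$ as a convex combination of at most $|S|+1$ of its vertices [Grötschel et al. 1988]. This is our distribution.

Say that $v$ is *ready at $j$* if $X_j(v)\ge\frac12$ and every part of $\mathcal P_j$ that meets $B_j(v)$ contains a site of $F$. We claim that this fails with probability at most $2(1-X_j(v))$. The claim is trivial if $X_j(v)<\frac12$. Otherwise (4) gives $y(B_j(v))\ge X_j(v)\ge\frac12$. A part of mass at least $1$ always meets $F$. So by Lemma 7.1, failure is possible only if $B_j(v)$ lies in one part $G$ with $y(G)<1$. Then $|F\cap G|$ is $0$ or $1$ and has mean $y(G)$, and the failure probability is $1-y(G)\le1-X_j(v)$.

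In particular, $v$ is always ready at $J$. Let $j(v)$ be the first level at which $v$ is ready. This gives (i).

Put $\phi_j(r,i)=1/|F\cap G|$ if $r$ and $i$ lie in the same part $G$ of $\mathcal P_j$, and $\phi_j(r,i)=0$ otherwise. If $G$ meets $F$, then $y(G)<|F\cap G|+1\le2|F\cap G|$, which gives (ii). Readiness gives (iii). □

7.2. THE MATCHING PROGRAM. With the paths of Lemma 4.1, let $c_{vrq}=d(v,r)+q\operatorname{pace}(P_{v,q})$. Each positive $c_{vrq}$ lies in $[t_1,t_J]$. Minimize $\sum c_{vrq}x_{vrq}$ over $x\ge0$ and $y$ in the matroid polytope, subject to
$$\sum_{r,q}x_{vrq}=1,\qquad\sum_vx_{vrq}\le y_r,\qquad\sum_qx_{vrq}\le y_r.$$
By (1), the optimum is at most $1+16\cdot12=193$ times the least total latency of an independent fleet.

LEMMA 7.3. *From a solution of value $Z$, we can compute an independent fleet and routes of total latency $O(Z)$.*

PROOF. Let $x^j_{vr}$ be the sum of $x_{vrq}$ over those $q$ with $c_{vrq}\le t_j$. Then (4) holds, and we apply Lemma 7.2. By (i),
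$$\mathrm E[t_{j(v)}]\le2\sum_{j<J}(t_{j+1}-t_j)(1-X_j(v))\le68\sum_{r,q}c_{vrq}x_{vrq}.\tag{5}$$
The second inequality holds because the middle sum is the fractional cost of $v$ after each $c_{vrq}$ is rounded up to a scale $t_j$.

Fix $F$ and $j$, and consider the customers with $j(v)=j$. For each $(r,q)$ with $c_{vrq}\le t_j$, send the amount $x_{vrq}\phi_j(r,i)/X_j(v)$ from $v$ to slot $(i,q)$. Each customer sends one unit, by (iii). Each slot receives at most $2\sum_ry_r\phi_j(r,i)\le4$. By the integrality of flows, we can assign each of these customers to a slot to which it sends a positive amount, with at most four per slot. By (ii), $c(v)=35t_j$ is then a valid budget.

Together the levels give a plan. Level $j$ contributes to the count in (2) only if $35t_j\le\tau$, and then it contributes at most $4\cdot35t_j/\lambda$. Summing the geometric series shows that the congestion is at most $4\cdot\frac{34}{33}$. Apply Lemma 6.2 to every $F$ in the distribution and keep the best result. By (5), its latency is $O(Z)$. □

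## 8. *Improving the Approximation Factor*

We now replace slots by fractional trees, using cut constraints like those of Chakrabarty and Swamy [2016]. This bounds the latency of each individual customer, and so it also handles other norms.

Fix an integer $p\ge1$. The variables are a fractional placement and, for each level $j$ and site $r$, a vector $z^{jr}\ge0$ on the edges of the complete graph on $V\cup\{r\}$. Write $d_e$ for the length of $e$ and $\delta(W)$ for the edges leaving $W$. In addition to (4), we require
$$\sum_ed_ez^{jr}_e\le t_jy_r,\qquad z^{jr}(\delta(\{r\}))\le y_r,\qquad z^{jr}(\delta(W))\ge x^j_{vr}\quad(v\in W\subseteq V).\tag{6}$$
The objective is to minimize
$$Z_p=\sum_v\sum_{j<J}\big(t_{j+1}^p-t_j^p\big)\big(1-X_j(v)\big).$$
The cut constraints are separated by minimum cut computations.

Given an integral solution with latencies $\ell^*_v$, let $z^{jr}$ indicate the edges that the repairman at $r$ completes by time $t_j$. Let $x^j_{vr}$ indicate the customers he has served by then. This is feasible, and the objective rounds each latency up to a scale. Hence the optimum satisfies $Z_p\le34^p\sum_v(\ell^*_v)^p$.

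**Algorithm 2**

> Solve the program and apply Lemma 7.2. For each $F$ in the distribution:
>
> 1. For each $j$, find a minimum spanning tree of $U_j=\{v:j(v)=j\}$ together with $F$ contracted to a root. Undo the contraction to get a forest $H_j$.
> 2. Divide $H_j$ into trees by Lemma 4.2, with the payments described below.
> 3. Let each repairman traverse his trees in increasing order of $j$.
>
> Return the best solution found.

LEMMA 8.1 [REPLACEMENT FOR LEMMA 6.2]. *For each $F$, these routes satisfy $\ell_v\le988\,t_{j(v)}$ for every customer $v$.*

PROOF. Fix $j$ with $U_j$ nonempty, and write $t=t_j$ and $U=U_j$. For $v\in U$, let $b_v$ be the length of the edge from $v$ to its parent. This is the cost allocation of Bird [1976]. Minimality of the tree and Lemma 7.2 give $b_v\le d(v,F)\le35t$. We first show, by a moat argument [Goemans and Williamson 1995], that for every site $r$,
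$$\sum_{v\in U}b_v\,x^j_{vr}\le37\,t\,y_r.\tag{7}$$

For $s>0$, an *$s$-cluster* is a component of the graph on $U$ whose edges are the pairs at distance less than $s$. In a minimum spanning tree, the path between two members of an $s$-cluster uses only edges shorter than $s$. That path contains the parent edge of at least one of its ends. So each $s$-cluster has at most one member with $b_v\ge s$.

For $u\in V$, let $g(u)=d(u,U)$ and fix a nearest point $\nu(u)\in U$, with $\nu(u)=u$ for $u\in U$. For an $s$-cluster $C$, let
$$W_s(C)=\{u\in V:\ \nu(u)\in C,\ 2g(u)<s\}.$$
For fixed $s$ these sets are disjoint, and $W_s(C)\supseteq C$. By (6),
$$\sum_{v\in U}b_vx^j_{vr}=\int_0^{35t}\sum_{v\in U:\,b_v\ge s}x^j_{vr}\,ds\le\int_0^{35t}\sum_Cz^{jr}\big(\delta(W_s(C))\big)\,ds .$$
An edge at $r$ leaves at most one of the sets for each $s$. So these edges contribute at most $35ty_r$.

Now let $e=uu'$ join two customers. If $s>g(u)+d_e+g(u')$, then $\nu(u)$ and $\nu(u')$ lie in one $s$-cluster. Both $2g(u)$ and $2g(u')$ are then less than $s$, because $|g(u)-g(u')|\le d_e$. Thus a set can contain $u$ but not $u'$ only for $s$ in the interval $(2g(u),\,g(u)+d_e+g(u')]$. This interval and the corresponding one for $u'$ have total length $2d_e$. So these edges contribute at most $2ty_r$, which proves (7).

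Let the repairman at $i\in F$ pay the share $\sum_rx^j_{vr}\phi_j(r,i)/X_j(v)$ of the parent edge of $v$. The shares sum to $1$, and a positive share implies $d(v,i)\le35t$. By (7) and Lemma 7.2, he pays at most $2\cdot37t\sum_ry_r\phi_j(r,i)\le148t$. Lemma 4.2 gives trees of length at most $3\cdot148t+35t=479t$.

Every repairman therefore finishes level $j$ by time $2\cdot479\cdot\frac{34}{33}\,t_j\le988\,t_j$. □

PROOF OF THEOREM 3.2. Lemma 7.2(i) gives $\mathrm E\big[\sum_vt_{j(v)}^p\big]\le2Z_p$. By Lemma 8.1, Algorithm 2 returns latencies with
$$\|\ell\|_p\le2^{1/p}\cdot988\cdot34\,\|\ell^*\|_p\le67184\,\|\ell^*\|_p .$$
It runs in polynomial time for $p\le p_0=\lceil\log_2(n+1)\rceil$. For larger $p$, including $\infty$, we run it with $p_0$. This loses a further factor of at most $2$, since $\|\cdot\|_p\le\|\cdot\|_{p_0}\le2\|\cdot\|_p$ on $\mathbb R^n$. This proves (b) and the first sentence of (a).

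For the rest of (a), take $p=1$ and regard the customer sets as disjoint. Give each set its own variables $x$ and $z$, with a common $y$. Weight their objectives by $w_\omega$ and add $\sum_rf_ry_r$. Apply Lemma 7.2 once, to the union of the sets, and Lemma 8.1 to each set separately. The expected opening cost is $\sum_rf_ry_r$, and the remaining bounds hold customer by customer. □

## 9. *Variants of the Placement Problem*

9.1. FEW DEPOTS.

PROOF OF COROLLARY 3.3. Ignore the bound $k'$, and apply Theorem 3.2(a) to $k$ copies of each site with the constraint $|F|\le k$. Let $\ell_v$ be the resulting latencies. Separately, find a constant-factor approximation $D\subseteq S$ to the $k'$-median problem on $V$ [Charikar et al. 2002]. The optima of both problems are lower bounds on ours.

Start each repairman at the site of $D$ nearest to his former depot $r$, and keep his order of visits. A customer $v$ on his route is delayed by at most $d(r,D)\le\ell_v+d(v,D)$. The total latency is therefore at most $2\sum_v\ell_v+\sum_vd(v,D)$. □

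9.2. ALL FLEET SIZES AT ONCE. We use the nesting and doubling method of Chrobak et al. [2008] and Lin et al. [2010]. It requires the following lemma.

LEMMA 9.1. *Given fleets $F$ and $G$ with $|F|\le|G|$, we can compute $G'\subseteq G$ with $|G'|=|F|$ and $M(G')\le15M(F)+8M(G)$.*

PROOF. Let each $r\in F$ in turn choose the nearest site $\mu(r)\in G$ that has not yet been chosen. Put $G'=\mu(F)$.

For the analysis, fix optimal routes for $F$ and $G$, with latencies $\ell^F_v$ and $\ell^G_v$. Give the repairman at $\mu(r)$ two walks. The first is his own route in $G$. The second goes to $r$ and then follows the route of $r$ in $F$.

Let $v$ be served from $r$ in $F$ and from $s$ in $G$. If $s\in G'$, then $v$ is at distance $\ell^G_v$ along a first walk. Otherwise $s$ was available when $r$ chose, so $d(r,\mu(r))\le d(r,s)\le\ell^F_v+\ell^G_v$. In both cases $v$ is at distance at most $a(v)=2\ell^F_v+\ell^G_v$ along some walk. For each $\tau$, a repairman's two maximal prefixes of length at most $\tau$ give a tree of length at most $2\tau$. Apply Lemma 4.3 with $B=2$. □

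PROOF OF THEOREM 3.4. For every $k$, use Theorem 3.2(a) to compute a fleet $F_k$ of size at most $k$, with routes of total latency $m_k$. Adding idle repairmen costs nothing, so we may assume that $|F_k|=k$ and $m_1\ge m_2\ge\cdots$.

Put $k_0=|S|$ and $G_0=S$. While $k_h>1$, let $\beta_h=m_{k_h-1}$, and let $k_{h+1}$ be the least $k$ with $m_k\le16\beta_h$. Then $k_{h+1}<k_h$. Obtain $G_{h+1}\subseteq G_h$ by applying Lemma 9.1 to $F_{k_{h+1}}$ and $G_h$.

By construction, $\beta_h\ge16\beta_{h-1}$ and $M(G_{h+1})\le240\beta_h+8M(G_h)$. Since $M(G_0)\le\beta_0$, induction gives $M(G_{h+1})\le480\beta_h$.

Order $S$ so that every $G_h$ is a prefix. If $k_{h+1}\le k<k_h$, the first $k$ sites contain $G_{h+1}$. Their optimal latency is thus at most $480\beta_h\le480m_k$. The case $k=|S|$ is trivial. □

9.3. UNEQUAL SPEEDS. Finally, we adapt the reduction that Chakrabarty et al. [2016] gave for the non-uniform $k$-center problem.

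PROPOSITION 9.2. *Suppose each repairman has his own speed and may start at any site. It is NP-hard to approximate the least total latency within a factor $2^n$.*

PROOF. Take a rooted tree with $n$ leaves, all at depth $h$. It is NP-hard to decide whether one can pick at most one node at each depth $1,\dots,h$ so that every root-to-leaf path contains a picked node [King and MacGillivray 2010; Chakrabarty et al. 2016, Theorem 2.1].

Put a customer and a site at each leaf, and let $N=n^22^n+1$. Distinct leaves whose lowest common ancestor has depth $j$ are at distance $N^{h-j}$. For $1\le j\le h$, repairman $j$ has speed $N^{h-j}$.

If the nodes can be picked, repairman $j$ serves the leaves under the picked node of depth $j$, taking at most one unit of time per leaf. The total latency is at most $n^2$. If they cannot, then for any starting points some leaf lies outside, for every $j$, the depth-$j$ subtree in which repairman $j$ starts. Its latency is at least $N$. □

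We have not tried to optimize any of the constants, and it would be interesting to bring the factor for placement close to those known for prescribed depots. We also do not know whether the maximum latency has a fleet-independent formula like that of Theorem 3.1.
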